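\documentclass{article}

\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Comment}[1]{\textsl{$\langle\!\langle$#1\/$\rangle\!\rangle$}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{Minimizing Decomposable Submodular Functions\\
with Fewer than $nr$ Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

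\begin{abstract}
Many submodular functions that arise in practice are sums of $r$ simple
functions on $n$ elements, each with a fast subroutine for projecting onto
its base polytope. The best known linearly convergent method for such sums is
accelerated coordinate descent, which halves its error using $O(nr)$
projections. Cutting plane methods also access every summand about $n$ times.
We give a randomized algorithm that halves the error using
$\tO(n + r n^{3/4})$ projections, an improvement by a factor of
$\min\{r, n^{1/4}\}$ up to logarithms. The same number of subgradient calls
suffices to minimize any sum of $r$ convex functions to high accuracy. In that
setting the bound is nearly optimal for $r \le n^{1/4}$: a sum of $n^{1/4}$
functions takes essentially no more calls than a single function.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Submodular functions can be minimized in polynomial time \cite{GLS81}, and the
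fastest algorithms now use about $n^2$ evaluations on a ground set of size $n$
\cite{LSW15,EN26}. These algorithms see the function as a single black box.
The functions that come from graphical models, image segmentation and
hypergraph cuts have more structure. They are \emph{decomposable}: they have
the form $F = F_1 + \dots + F_r$, and each $F_i$ comes with its own efficient
subroutine \cite{SK10,Kolmogorov12,JBS13}. The natural measure of cost is then
the total number of calls to these subroutines.

Jegelka, Bach and Sra \cite{JBS13} reduced the problem to a quadratic program
over the product of the base polytopes of the summands, and Nishihara, Jegelka
and Jordan \cite{NJJ14} proved that alternating projections solve this program
at a linear rate. Ene and Nguyen \cite{EN15} gave an accelerated coordinate
descent method that reduces the error by a factor $\epsilon$ using
$O(nr^{3/2}\log(1/\epsilon))$ projections. Ene, Nguyen and V\'egh \cite{ENV17}
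then determined the relevant condition number up to a constant, which lowered
the bound to $O(nr\log(1/\epsilon))$.

The product $nr$ also appears along a very different route. A cutting plane
method needs about $n$ subgradients of the sum, and each of them takes one
call to every summand. As far as we know, no high-accuracy algorithm for
general summands has gone below $nr$ calls with either kind of oracle.

\medskip
{\bf Our contributions.}
We give an algorithm with the same convergence guarantee as the accelerated
method of \cite{EN15} that uses
\[ \tO\big(n + r n^{3/4}\big) \cdot \log(1/\epsilon) \]
projections, where $\tO$ hides a power of $\log(nr)$
(Theorem~\ref{thm:main}). The saving over $nr$ is polynomial whenever $r$ is a
fixed positive power of $n$. We derive this from a result about arbitrary sums
of convex functions (Theorem~\ref{thm:sum}), which also improves the number of
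evaluations of the summands that suffice for finding an exact minimizer of an
integer-valued sum with polynomially bounded values (Corollary~\ref{cor:eval}).
The following table omits logarithmic factors.

\begin{center}
\begin{tabular}{lll}
Oracle for a summand & Previous bound & This paper\\ \hline
projection onto $B(F_i)$ & $nr^{3/2}$ \cite{EN15}, then $nr$ \cite{ENV17}
  & $n + rn^{3/4}$\\
subgradient of a convex function & $nr$ \cite{LSW15,DJLPY22}
  & $n + rn^{3/4}$\\
evaluation of $F_i$ & $n^2 r$ \cite{LSW15,EN26} & $n^2 + rn^{7/4}$
\end{tabular}
\end{center}

A single convex function already requires $\Omega(n)$ subgradient calls, even
for randomized algorithms \cite{NY83,BGP17}. Thus the second row is optimal up
to logarithms when $r \le n^{1/4}$. We make no optimality claim for the other
two rows.

Our results concern oracle calls. Besides $O(n)$ arithmetic operations per
call, halving the error takes $\mathrm{poly}(n, \log r)$ arithmetic operations,
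Gaussian samples and explicit linear programs. This overhead is far larger
than that of coordinate descent, and we report no experiments.

\medskip
{\bf Summands with small supports.}
Better bounds are known when each summand depends on only $n_i \ll n$ elements
\cite{LM18,AKMSV21,DJLPY22}. The work closest to ours is that of Dong, Jiang,
Lee, Padmanabhan and Ye \cite{DJLPY22}, who use $\tO(\sum_i n_i)$ subgradient
calls. For convex summands with disjoint supports this is tight, and it is at
most $\tO(n)$. For full supports it is $\tO(nr)$. Our bounds make no assumption
on the supports, and they do not supersede these results when the supports are
small.

\medskip
{\bf Related techniques.}
As in \cite{DJLPY22}, we pass to epigraphs and let a feasible point follow the
center of an outer approximation. Our center is the Steiner point. Bubeck,
Klartag, Lee, Li and Sellke \cite{BKLLS20} showed that its movement along
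nested bodies is paid for by the decrease in mean width, and this was recently
used in convex optimization \cite{MG26,Loginov26}. We combine their argument
with rank-one updates of the norm, which go back to Shor \cite{Shor70} and
were applied to submodular minimization in \cite{DVZ18}. Gaussian width and
the Gaussian mass of a convex set are also used in recent work on one-point
feedback \cite{OnePoint26}. The stability of Gaussian smoothing under small
shifts is a standard tool in parallel optimization \cite{BJLLS19}. Sampling
constraints by exponential weights goes back to Clarkson \cite{Clarkson95},
and our exponential potential with lazily updated estimates is in the spirit
of robust interior point methods \cite{CLS19}. The restart argument follows
\cite{EN15}. What we add is a movement bound that survives the changes of norm
(Section~\ref{sec:steiner}) and a way to find the summand that supplies the
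next cut at polylogarithmic amortized cost (Section~\ref{sec:rcp}).

\subsection{Preliminaries and Background}
\label{sec:prelim}

Let $V = \{1, \dots, n\}$, and let $F_1, \dots, F_r : 2^V \to \R$ be submodular
with $F_i(\emptyset) = 0$. The discrete problem is
\begin{equation}
  \min_{X \subseteq V} F(X), \qquad F = \sum_{i=1}^r F_i. \tag{DSM}
\end{equation}
The base polytope $B(F_i)$ consists of the vectors $v \in \R^n$ with
$v(X) \le F_i(X)$ for all $X$ and $v(V) = F_i(V)$. The Lov\'asz extension of
$F_i$ is $f_i(x) = \max_{v \in B(F_i)} \ip{v}{x}$. The greedy algorithm computes
its value and a subgradient from $n$ evaluations of $F_i$. The minimum of
$f = \sum_i f_i$ over $[0,1]^n$ equals the minimum of $F$, and every
$x \in [0,1]^n$ has a threshold set of value at most $f(x)$ \cite{Lovasz83}.

Let $\sY = B(F_1) \times \dots \times B(F_r)$. For
$y = (y^{(1)}, \dots, y^{(r)})$ we write $\Sigma y = \sum_i y^{(i)}$. The
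problem studied in \cite{JBS13,NJJ14,EN15,ENV17} is
\begin{equation}
  g^* = \min_{y \in \sY} g(y), \qquad g(y) = \norm{\Sigma y}^2.
  \tag{Prox-DSM}
\end{equation}
If $y$ is optimal, the negative coordinates of $\Sigma y$ form a solution of
(DSM). We need one structural fact about (Prox-DSM).

\begin{lemma}[\cite{EN15}] \label{lem:error-bound}
For every $y \in \sY$ there is an optimal solution $y^*$ with
$\norm{y - y^*}^2 \le n^2 r\,(g(y) - g^*)$.
\end{lemma}

\noindent
Indeed, Theorem~2 of \cite{EN15} gives
$\norm{y - y^*}^2 \le n^2 r \norm{\Sigma y - \Sigma y^*}^2$ for the nearest
optimal solution, and first-order optimality gives
$\norm{\Sigma y - \Sigma y^*}^2 \le g(y) - g^*$.

We assume exact real arithmetic and exact, deterministic oracles. A
\emph{separation oracle} for a closed convex set $K$, given $x$, either reports
that $x \in K$ or returns a \emph{cut} $(a, b)$ with $\ip{a}{x} > b$ and
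$\ip{a}{x'} \le b$ for all $x' \in K$. For a positive definite matrix $M$, let
$\norm{x}_M = (x^T M x)^{1/2}$, and let $\dist_M$ be the distance in this norm.
A norm without a subscript is Euclidean, and so is every ball.

Let $\gamma_d$ be the standard Gaussian measure on $\R^d$, and let $\Phi$ be
the standard normal distribution function. We use two classical inequalities.

\begin{theorem} \label{thm:classical}
Let $K, K' \subseteq \R^d$ be closed convex sets of measure strictly between
$0$ and $1$.
\begin{enumerate}
\item[(i)] (Ehrhard \cite{Ehrhard83}) For $\theta \in [0,1]$,
\[ \Phi^{-1}\big(\gamma_d((1-\theta)K + \theta K')\big) \ge
   (1-\theta)\Phi^{-1}(\gamma_d(K)) + \theta\,\Phi^{-1}(\gamma_d(K')). \]
\item[(ii)] (Gaussian isoperimetry \cite{ST74,Borell75}) For $s \ge 0$,
\[ \gamma_d(\{x : \dist_I(x, K) \le s\}) \ge
   \Phi\big(\Phi^{-1}(\gamma_d(K)) + s\big). \]
\end{enumerate}
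\end{theorem}

We measure how close a point is to leaving a convex set by the probability
that a Gaussian perturbation of it lies outside. The next lemma collects the
properties of this probability. It is proved in Appendix~\ref{app:gauss}.

\begin{lemma} \label{lem:gauss}
Let $K \subseteq \R^d$ be closed and convex with nonempty interior. For
$\xi \sim \sN(0, M^{-1})$, let
\[ p(x, M) = \Pr[x + \xi \notin K], \qquad q(x, M) = \min\{p(x, M), 1/2\}. \]
\begin{enumerate}
\item[(a)] $|p(x, M) - p(x', M)| \le \norm{x - x'}_M$, and likewise for $q$.
\item[(b)] If $p(x, M) < 1/2$, then $x \in K$.
\item[(c)] The set $\{x : p(x, M) \le 1/2\}$ is convex, and $p(\cdot, M)$ is
convex on it.
\item[(d)] If $M' \succeq M$, then $q(x, M') \le q(x, M)$.
\item[(e)] If $p(x, M) \le 1/2$, then
$\Pr[\dist_M(x + \xi, K) > 1/2] \le \frac34\, p(x, M)$.
\item[(f)] For all $x, z$ and $\theta \in [0, 1/2]$,
$p((1-\theta)x + \theta z, M) \le p(x, M) +
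\frac{\theta}{2}\big(\dist_M(z, K) + 2\sqrt{d}\big)$.
\end{enumerate}
\end{lemma}

\section{Rescaled Steiner Point Method}
\label{sec:steiner}

This section describes a cutting plane method in $\R^d$, $d \ge 2$, with three
properties that we need later. It accepts cuts that miss its center by a wide
margin, the norm that it maintains never decreases, and its center moves only
a short total distance in that norm.

Fix $\rho, \delta \in (0, 1/2]$. In this section and the next we use the
parameters
\[ L = C\sqrt{\ln \frac{d}{\rho\delta}}, \qquad \mu = 2(\sqrt{d} + L), \qquad
   \eta = \frac{1}{2L^2}, \qquad N = \lceil d L^4 \rceil, \]
where $C$ is a sufficiently large absolute constant. We have $L \ge C$ and
$d/(\rho\delta) = e^{L^2/C^2}$. Hence each of the finitely many polynomials in
$d$, $L$, $1/\rho$, $1/\delta$ that occur below is smaller than $e^{L^2/8}$.

For a polytope $P$, let $h_P(\zeta) = \max_{x \in P}\ip{\zeta}{x}$. The
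\emph{width} and the \emph{Steiner point} of $P$ with respect to $M$ are
\[ W(P, M) = \E[h_P(\zeta)], \qquad
   s(P, M) = \E[\nabla h_P(\zeta)] = \E\Big[\argmax_{x \in P}\ip{\zeta}{x}\Big],
   \qquad \zeta \sim \sN(0, M). \]
The segment from $x$ to $x'$ has width $\norm{x - x'}_M/\sqrt{2\pi}$. Therefore
\begin{equation} \label{eq:diam}
  \norm{x - x'}_M \le 3\,W(P, M) \qquad \text{for all } x, x' \in P.
\end{equation}
A \emph{center} of $(P, M)$ is a point $z \in P$ with
$\norm{z - s(P, M)}_M \le 1$. One can be found by averaging the solutions of
random linear programs (Appendix~\ref{app:sampling}). We always scale a cut
$(a, b)$ so that $\norm{a}_{M^{-1}} = 1$ for the current $M$, and we call it
\emph{near} if
\[ b \le \ip{a}{z} + \mu. \]
In particular, a cut that is violated by $z$ is near.

The method starts from a polytope $P_0 \subseteq [-4,4]^d$, the matrix
$M_0 = 9d\,I$ and a center $z_0$. It processes near cuts as in
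Figure~\ref{fig:cut}. Let $(P_t, M_t, z_t)$ be the state after $t$ cuts. The
\emph{movement} of the next cut is $\norm{z_{t+1} - z_t}_{M_t}$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.8\textwidth}
\begin{tabbing}
\quad\=\quad\=\kill
\underline{\textsc{Cut}$(a, b)$}\\
\Comment{$\norm{a}_{M^{-1}} = 1$ and $b \le \ip{a}{z} + \mu$}\\
$P \leftarrow P \cap \{x : \ip{a}{x} \le b\}$\\
$M \leftarrow M + \eta\, a a^T$\\
$z \leftarrow$ a center of $(P, M)$
\end{tabbing}
\end{minipage}}
\caption{One update of the rescaled Steiner point method.}
\label{fig:cut}
\end{figure}

\begin{theorem} \label{thm:steiner}
Consider any sequence of near cuts such that every $P_t$ contains a ball of
radius $\rho$. The sequence has fewer than $N$ cuts, and their total movement
is at most $4N\mu$. Moreover, $W(P_t, M_t) \le 2N\mu$ for every $t$.
\end{theorem}

\textbf{Outline of the analysis:}
Cutting $P$ decreases the width and enlarging $M$ increases it. In both cases
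the Steiner point moves by at most about $L$ times the change in width. For
the cut, this is the argument of \cite[Lemma~3.2]{BKLLS20}. The increase is
small because the new polytope lies on one side of a hyperplane that is close
to its Steiner point. So the width grows at most linearly with the number of
cuts, whereas $\det M$ grows exponentially.

\begin{lemma} \label{lem:tail}
Let $\gamma$ be standard normal, and let $u \ge 0$ be a random variable,
possibly dependent on $\gamma$, with $\E[u^2] \le e^{L^2/2}$. Then
$\E[u\gamma] \le L\,\E[u] + 1$.
\end{lemma}
\begin{proof}
We have $u\gamma \le Lu + u(\gamma - L)_+$ and
$\E[(\gamma - L)_+^2] \le e^{-L^2/2}$. Apply the Cauchy--Schwarz inequality to
the second term.
\end{proof}

\begin{lemma} \label{lem:one-cut}
Suppose that a near cut takes $(P, M, z)$ to $(P', M', z')$ with
$P' \ne \emptyset$. Let $W = W(P, M)$ and $W' = W(P', M')$. If $W \le 2N\mu$,
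then
\[ W' \le W + \mu \qquad \text{and} \qquad
   \norm{z' - z}_M \le 2L(W - W') + 3\mu. \]
\end{lemma}
\begin{proof}
After an affine change of coordinates we may assume that $M = I$,
$\norm{a} = 1$ and $0 \in P'$. By (\ref{eq:diam}), every point of $P$ has norm
at most $6N\mu$. Let $\zeta \sim \sN(0, I)$ and $\gamma \sim \sN(0,1)$ be
independent, so that $\zeta + \sqrt{\eta}\,\gamma a \sim \sN(0, M')$. Define
\[ u_1(\zeta) = h_P(\zeta) - h_{P'}(\zeta), \qquad
   u_2(\zeta) = \E_\gamma\big[h_{P'}(\zeta + \sqrt{\eta}\,\gamma a)\big]
   - h_{P'}(\zeta). \]
We have $0 \le u_1 \le 6N\mu\norm{\zeta}$. We also have $0 \le u_2 \le 6N\mu$,
where the lower bound is Jensen's inequality. Let $U_1 = \E[u_1]$,
$U_2 = \E[u_2]$ and $U = U_1 + U_2$. Then $W' - W = U_2 - U_1$.

Gaussian integration by parts gives
\[ s(P, I) - s(P', I) = \E[\nabla u_1] = \E[u_1 \zeta], \qquad
   s(P', M') - s(P', I) = \E[\nabla u_2] = \E[u_2 \zeta]. \]
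Take the inner product with an arbitrary unit vector and apply
Lemma~\ref{lem:tail}. The two differences have norm at most $LU_1 + 1$ and
$LU_2 + 1$, so
\begin{equation} \label{eq:steiner-move}
  \norm{s(P', M') - s(P, I)} \le LU + 2.
\end{equation}

Next we bound $U_2$. The vector
$\zeta' = \zeta + (\sqrt{1+\eta} - 1)\ip{a}{\zeta}\,a$ also has distribution
$\sN(0, M')$. Let $x'$ maximize $\ip{\zeta'}{\cdot}$ over $P'$, and let
$u_3 = b - \ip{a}{x'}$. Since the cut is near and $z \in P$, we have
$0 \le u_3 \le \mu + 6N\mu$. By (\ref{eq:steiner-move}) and the definition of a
center,
\[ \E[u_3] = b - \ip{a}{s(P', M')} \le \mu + 3 + LU. \]
Since $h_{P'}(\zeta') - h_{P'}(\zeta) \le \ip{\zeta' - \zeta}{x'}$, we obtain
\begin{align*}
U_2 &\le (\sqrt{1+\eta} - 1)\,\E\big[\ip{a}{\zeta}\ip{a}{x'}\big]\\
    &= (\sqrt{1+\eta} - 1)\,\E\big[u_3 \cdot (-\ip{a}{\zeta})\big]\\
    &\le \frac{1}{4L^2}\big(L(\mu + 3 + LU) + 1\big)
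     \;\le\; \frac{U}{4} + \frac{\mu}{2L}.
\end{align*}
The second line uses $\E\ip{a}{\zeta} = 0$. The third uses
Lemma~\ref{lem:tail}, $\sqrt{1+\eta} - 1 \le \eta/2$ and $\mu \ge 4$. It follows
that
\[ W' - W = 2U_2 - U \le -\frac{U}{2} + \frac{\mu}{L}. \]
This proves the first claim, and it shows that $LU \le 2L(W - W') + 2\mu$.
Finally, $\norm{z' - s(P', M')} \le 1$ because $M' \succeq I$. So
(\ref{eq:steiner-move}) gives $\norm{z' - z} \le LU + 4$, which proves the
second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steiner}]
Let $W_t = W(P_t, M_t)$. Since $P_0 \subseteq [-4,4]^d$, we have
$W_0 \le 12 d^{3/2}$, and hence $2LW_0 \le N\mu$. By Lemma~\ref{lem:one-cut}
and induction, $W_t \le W_0 + t\mu \le 2N\mu$ for $t \le N$.

Suppose that there are $N$ cuts. Each cut multiplies $\det M$ by $1 + \eta$, so
$M_N$ has an eigenvalue of at least $(1+\eta)^{N/d} \ge e^{L^2/4}$. The ball
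inside $P_N$ then has two points at $M_N$-distance at least
$2\rho\, e^{L^2/8} > 6N\mu$, contrary to (\ref{eq:diam}). Thus there are fewer
than $N$ cuts. Summing the second bound of Lemma~\ref{lem:one-cut} and using
that widths are nonnegative, the total movement is at most
$2LW_0 + 3N\mu \le 4N\mu$.
\end{proof}

\section{Random Cutting Plane Algorithm}
\label{sec:rcp}

We now look for a point in the intersection of $m$ convex sets, each with its
own separation oracle. An ordinary cutting plane method may have to ask all
$m$ oracles to obtain one cut. The random cutting plane (RCP) algorithm in
Figure~\ref{fig:rcp} avoids this.

\begin{theorem} \label{thm:rcp}
Let $K_1, \dots, K_m \subseteq \R^d$, $m \le d$, be closed convex sets that
contain the unit ball around the origin. Let $P_0 \subseteq [-4,4]^d$ be an
explicit polytope such that $P_0 \cap K_1 \cap \dots \cap K_m$ contains a ball
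of radius $\rho$. With probability at least $1 - \delta$, the RCP algorithm
makes
\[ \big(d + m d^{3/4}\big) \log^{O(1)}\frac{d}{\rho\delta} \]
oracle calls in total and returns a point $w \in K_1 \cap \dots \cap K_m$ with
$w \in \theta P_0$ for some $\theta \in [1 - \rho, 1]$.
\end{theorem}

The algorithm maintains the state $(P, M, z)$ of Section~\ref{sec:steiner} and
a point $w$ that lies in all of the sets. Let $k$ be the smallest power of two
with $k \ge d^{1/4}$, and let
\[ \lambda = \frac{1}{k\mu}, \qquad
   T = \Big\lceil \frac{\ln(1/\rho)}{\lambda} \Big\rceil, \qquad
   \beta = 8\ln(2m), \qquad A = \lceil L^5 \rceil. \]
The following notation always refers to the current values of $w$, $z$ and
$M$. We write
\[ w_s = w + \frac{z - w}{s\mu} \quad (s = 1, 2, 4, \dots, k), \qquad
   w' = w_k = (1 - \lambda) w + \lambda z. \]
The point $w'$ is the candidate for the next value of $w$. We let $p_j(x)$ and
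$q_j(x)$ be the quantities of Lemma~\ref{lem:gauss} for the set $K_j$, and we
define the potential
\[ \Psi(x) = \sum_{j=1}^m e^{\beta q_j(x)}. \]
The subroutine \textsc{Estimate}$(j)$ uses random queries to return a number
in $[0, 1/2]$ that is within $1/\beta$ of $q_j(w')$. To \emph{refresh} is to
set $\hat q_j \leftarrow$ \textsc{Estimate}$(j)$ for all $j$. The subroutine
\textsc{Probe} is given in Figure~\ref{fig:probe}.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\underline{\textsc{Probe}$(j)$}\\
Query $K_j$ at $w_1 + \xi$ for $\lceil 200L^2 \rceil$ independent samples
  $\xi \sim \sN(0, M^{-1})$\\
If no query returns a near cut, return $S = 0$\\
Estimate $p_j(w_s)$ to within $1/16$ for $s = 1, 2, 4, \dots, k/2$\\
Let $S$ be the smallest $s$ whose estimate is at most $7/16$, or $S = k$ if
  there is none\\
Return $S$ and one of the near cuts
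\end{tabbing}
\end{minipage}}
\caption{Testing how strongly $K_j$ obstructs a step from $w$ towards $z$.}
\label{fig:probe}
\end{figure}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\underline{\bf RCP Algorithm}\\
Start with $w = 0$, $P = P_0$, $M = 9d\,I$ and a center $z$\\
Repeat $T$ times\\
\>Refresh, and set $c \leftarrow 0$\\
\>While $c < Ak$ \quad \Comment{Each iteration is a trial}\\
\>\>Pick $j$ with probability proportional to $e^{\beta \hat q_j}$, and let
  $S \leftarrow$ \textsc{Probe}$(j)$\\
\>\>If $AS > c$ \quad \Comment{Repair}\\
\>\>\>Apply \textsc{Cut} to the near cut returned by \textsc{Probe}\\
\>\>\>While $z \notin K_j$, apply \textsc{Cut} to the cut that the oracle of
  $K_j$ returns for $z$\\
\>\>\>If the total movement since the last refresh exceeds
  $1/(\beta\lambda)$, refresh\\
\>\>\>$c \leftarrow 0$\\
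\>\>Else\\
\>\>\>$\tilde q \leftarrow$ \textsc{Estimate}$(j)$\\
\>\>\>If $\tilde q \le \hat q_j - 1/\beta$, set $\hat q_j \leftarrow \tilde q$
  \quad \Comment{Correction}\\
\>\>\>Else set $c \leftarrow c + 1$ \quad \Comment{Increment}\\
\>$w \leftarrow w'$ \quad \Comment{Acceptance}\\
Return $w$
\end{tabbing}
\end{minipage}}
\caption{Random cutting plane method for an intersection of $m$ convex sets.}
\label{fig:rcp}
\end{figure}

\medskip
\textbf{Outline of the analysis:}
The point $w$ stays in all of the sets as long as $\Psi(w)$ is small. If the
step to $w'$ would make $\Psi$ too large, then for some $s$ roughly a $1/s$
fraction of the sets, weighted by their terms in $\Psi(w')$, have probe value
at least $s$. We find such a set in $\tO(s)$ trials. For large $s$, the center
is at distance $\Omega(s\mu)$ from this set, so these trials can be charged to
the movement in Theorem~\ref{thm:steiner}. The weights rarely have to be
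recomputed, because $w'$ moves only $\lambda$ times as far as $z$ and enlarging
$M$ can only decrease them.

\medskip
A \emph{round} begins whenever $c$ is set to $0$, and it ends with a repair or
an acceptance. All of its trials begin with the same $w$, $z$ and $M$. We say
that a \emph{sampling error} occurs if a computed point $z$ is not a center, if
an estimate misses its stated accuracy, or if \textsc{Probe} finds no near cut
although each of its first queries returns one with probability greater than
$1/200$. Appendix~\ref{app:sampling} shows that each such operation errs with
probability at most $e^{-L^2}$, and that \textsc{Estimate} and \textsc{Probe}
use $L^{O(1)}$ oracle calls. An acceptance is \emph{bad} if
$\Psi(w') > m e^{\beta/8}$.

For the analysis, we stop the algorithm at the first sampling error or bad
acceptance. Every cut is valid for some $K_j$, so $P$ always contains the ball
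of radius $\rho$. Hence Theorem~\ref{thm:steiner} applies to the stopped run.

\begin{lemma} \label{lem:invariants}
Until the run is stopped, $\Psi(w) \le m e^{\beta/8}$ and $p_j(w) \le 1/4$ for
all $j$. Moreover, at the start of every trial,
$q_j(w') \le \hat q_j + 2/\beta$ for all $j$.
\end{lemma}
\begin{proof}
Initially $\E\norm{\xi}^2 = 1/9$, so Markov's inequality gives
$p_j(0) \le 1/9$ and $\Psi(0) \le m e^{\beta/8}$. A cut does not increase
$\Psi(w)$, by Lemma~\ref{lem:gauss}(d), and an acceptance that is not bad
preserves the bound. The bound implies $q_j(w) \le 1/8 + (\ln m)/\beta \le 1/4$,
and so $p_j(w) = q_j(w) \le 1/4$.

When $\hat q_j$ was last set, we had $q_j(w') \le \hat q_j + 1/\beta$. Since
then $w$ has not changed, and the total movement has been at most
$1/(\beta\lambda)$. View each cut as first changing $z$ and then changing $M$.
By Lemma~\ref{lem:gauss}(a), the first change increases $q_j(w')$ by at most
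$\lambda$ times the movement of the cut. By Lemma~\ref{lem:gauss}(d), the
second change does not increase it.
\end{proof}

The value returned by \textsc{Probe} bounds the effect of the step from above,
and it bounds the distance from $z$ to $K_j$ from below. Let
\[ \tau_j = k\big(q_j(w') - q_j(w)\big) + \frac{q_j(w')}{4} - \frac{1}{80}. \]

\begin{lemma} \label{lem:probe}
If $p_j(w) \le 1/4$ and \textsc{Probe}$(j)$ returns $S$ without a sampling
error, then
\[ \tau_j \le S \le 8\Big(1 + \frac{\dist_M(z, K_j)}{\mu}\Big). \]
\end{lemma}
\begin{proof}
We begin with the lower bound in the case $S = 0$. Consider a sample $\xi$ with
$\norm{\xi}_M \le \mu/2$ for which the oracle returns a cut $(a, b)$ that is not
near. Then $\ip{a}{z + \xi} - b < -\mu/2$, and therefore
\begin{align*}
0 < \ip{a}{w_1 + \xi} - b
 &= \Big(1 - \frac1\mu\Big)\big(\ip{a}{w + \xi} - b\big)
    + \frac1\mu\big(\ip{a}{z + \xi} - b\big)\\
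 &< \Big(1 - \frac1\mu\Big)\big(\ip{a}{w + \xi} - b\big) - \frac12.
\end{align*}
Since the cut is valid for $K_j$ and $\norm{a}_{M^{-1}} = 1$, this implies
$\dist_M(w + \xi, K_j) > 1/2$. By Lemma~\ref{lem:gauss}(e), such samples have
probability at most $\frac34 p_j(w)$. The samples that give a near cut have
probability at most $1/200$, as there was no sampling error. The samples with
$\norm{\xi}_M > \mu/2 = \sqrt{d} + L$ have probability at most
$e^{-L^2/2} \le 1/200$. Thus
\[ p_j(w_1) \le \frac34\, p_j(w) + \frac{1}{100} \le \frac12. \]
Since $w' = (1 - 1/k)w + w_1/k$, Lemma~\ref{lem:gauss}(c) gives
\[ q_j(w') \le \Big(1 - \frac{1}{4k}\Big) q_j(w) + \frac{1}{100k}. \]
Multiplying by $k + 1/4$, we get $(k + 1/4)\,q_j(w') \le k\,q_j(w) + 1/80$. This
says that $\tau_j \le 0$.

Now let $S \ge 1$. We claim that $q_j(w') - q_j(w) \le S/(2k)$. For $S = k$ this
holds because $q_j \le 1/2$. For $S < k$ we have $p_j(w_S) \le 1/2$ and
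$w' = (1 - S/k)w + (S/k)w_S$, so the claim follows from
Lemma~\ref{lem:gauss}(c). Hence $\tau_j \le S/2 + 1/8 \le S$.

The upper bound is trivial for $S \le 1$. If $S \ge 2$, the estimate for
$s = S/2$ exceeded $7/16$, so $p_j(w_{S/2}) > 3/8$. Lemma~\ref{lem:gauss}(f)
with $\theta = 2/(S\mu)$, together with $2\sqrt{d} \le \mu$, gives
\[ \frac38 < \frac14 + \frac{\dist_M(z, K_j) + \mu}{S\mu}. \]
This rearranges to the upper bound.
\end{proof}

\begin{lemma} \label{lem:cost}
The stopped run makes at most $(d + m d^{3/4}) L^{O(1)}$ oracle calls.
\end{lemma}
\begin{proof}
Every repair makes at least one cut. So there are at most $N$ repairs, and
their inner loops make $O(N)$ calls in total.

Consider a completed repair with index $j$ and value $S$, which starts from
the center $z$ and the matrix $M$. It ends at a center in $K_j$, and the norm
only grows in between. Hence its total movement is at least $\dist_M(z, K_j)$.
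By Lemma~\ref{lem:probe} and Theorem~\ref{thm:steiner}, the values $S$ of all
completed repairs add up to at most $8(N + 4N) = 40N$. A round that ends with a
repair has fewer than $AS$ increments, and any round has at most $Ak$. Thus the
number of increments is at most $40AN + Ak(T + 1)$.

There is one refresh in each of the $T$ outer iterations. Every other refresh
accounts for a movement of more than $1/(\beta\lambda)$. So the number of
refreshes is at most $T + 4N\mu\beta\lambda = T + 4\beta N/k$. A correction
lowers some $\hat q_j \in [0, 1/2]$ by at least $1/\beta$, so each refresh is
followed by at most $m\beta/2$ corrections before the next one.

A trial takes $L^{O(1)}$ calls apart from its repair, and a refresh takes
$mL^{O(1)}$ calls. Since $A$ and $\beta$ are $L^{O(1)}$, the total is at most
\[ \big(N + kT + m(T + N/k)\big) L^{O(1)}. \]
Finally, $N$ and $kT$ are $d\,L^{O(1)}$, while $T$ and $N/k$ are
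$d^{3/4}L^{O(1)}$.
\end{proof}

\begin{lemma} \label{lem:accept}
Condition on the history at the start of a round of the stopped run. The
probability that this round ends with a bad acceptance is at most $e^{-L^2}$.
\end{lemma}
\begin{proof}
We may assume that $\Psi(w') > m e^{\beta/8}$. Let
$\pi_j = e^{\beta q_j(w')}/\Psi(w')$. The entropy of the distribution $\pi$ is
at most $\ln m$, so
\[ \sum_j \pi_j q_j(w')
   = \frac1\beta\Big(\ln\Psi(w') + \sum_j \pi_j \ln \pi_j\Big) > \frac18. \]
By Lemma~\ref{lem:invariants} and the convexity of the exponential,
\[ 0 < \Psi(w') - \Psi(w)
   \le \beta\,\Psi(w') \sum_j \pi_j \big(q_j(w') - q_j(w)\big). \]
These two inequalities give $\sum_j \pi_j \tau_j > 1/32 - 1/80 > 1/60$.

Let $J_1 = \{j : 0 < \tau_j \le 1\}$, and let
$J_s = \{j : s/2 < \tau_j \le s\}$ for $s = 2, 4, \dots, k$. Since
$\tau_j \le k$ for all $j$, we have $\sum_s s\,\pi(J_s) > 1/60$. There are at
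most $L^2$ values of $s$, so we can fix one with
\[ \pi(J_s) \ge \frac{1}{60\, s L^2}. \]

Consider a trial of this round with $c < As$, and let
$Z = \sum_j e^{\beta\hat q_j}$ at that time. Suppose that it picks $j \in J_s$.
Unless a sampling error occurs, Lemma~\ref{lem:probe} gives $S \ge \tau_j$.
Since $S$ is zero or a power of two, this means $S \ge s$, which triggers a
repair. In either case the round ends without an acceptance. By
Lemma~\ref{lem:invariants},
\[ \Pr[\text{the trial picks } j \in J_s]
   \ge e^{-2}\,\pi(J_s)\,\frac{\Psi(w')}{Z}. \]
On the other hand, an increment without a sampling error requires
$q_j(w') + 1/\beta \ge \tilde q > \hat q_j - 1/\beta$. It is therefore possible
only for indices with $\hat q_j < q_j(w') + 2/\beta$, and
\[ \Pr[\text{the trial is an increment}] \le e^{2}\,\frac{\Psi(w')}{Z}. \]
Let $\sigma = e^{-4}\pi(J_s)$. We have shown that the trial ends the round with
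at least $\sigma$ times the probability that it increments $c$. Consider the
quantity that equals $(1+\sigma)^c$ during the round and drops to $0$ at a
repair or a sampling error. It starts at $1$, and it is a nonnegative
supermartingale until $c$ reaches $As$. Hence $c$ reaches $As$ with probability
at most
\[ (1+\sigma)^{-As} \le e^{-\sigma A s/2}
   \le \exp\Big(-\frac{A}{120\, e^4 L^2}\Big) \le e^{-L^2}. \]
An acceptance requires $c = Ak \ge As$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rcp}]
By Lemma~\ref{lem:cost} and Theorem~\ref{thm:steiner}, the number of rounds and
sampling operations in the stopped run is at most a fixed polynomial in $d$ and
$L$. Each of them stops the run with conditional probability at most
$e^{-L^2}$. So with probability at least $1 - \delta$ the run is never stopped,
and then Lemma~\ref{lem:cost} bounds its cost. The output satisfies
$p_j(w) \le 1/4$ for all $j$, so it lies in every $K_j$ by
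Lemma~\ref{lem:gauss}(b). It is a convex combination of the origin, with weight
$(1 - \lambda)^T \le \rho$, and of centers, which lie in $P_0$.
\end{proof}

\section{Algorithm for Decomposable Functions}
\label{sec:dsm}

In this section we apply the RCP algorithm, first to sums of convex functions
and then to (DSM) and (Prox-DSM). A \emph{first-order call} to a convex
function returns its value and a subgradient at a given point.

\begin{theorem} \label{thm:sum}
Let $\phi_1, \dots, \phi_r : \R^n \to \R$ be convex functions with
$\sum_i |\phi_i(x)| \le 1$ on $[-2,2]^n$, and let $\epsilon, \delta \in (0,1/2]$.
There is a randomized algorithm that makes
\[ \big(n + r n^{3/4}\big) \log^{O(1)}\frac{nr}{\epsilon\delta} \]
first-order calls to individual functions $\phi_i$ and, with probability at
least $1 - \delta$, minimizes $\sum_i \phi_i$ over $[-1,1]^n$ to within an
additive error of $\epsilon$.
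\end{theorem}
\begin{proof}
Let $x^*$ be a minimizer and $\OPT$ its value. Split the functions into
$m = \min\{r, \lceil n^{1/4} \rceil\}$ groups of size at most
$\lceil r/m \rceil$, and let $G_j$ be the sum of the $j$-th group. We have
$|G_j| \le 1$ on $[-2,2]^n$. If $v$ is a subgradient of $G_j$ at
$x \in [-1,1]^n$, then $\norm{v}_1 \le G_j(x + \mathrm{sign}(v)) - G_j(x) \le 2$.
So $G_j$ is $2$-Lipschitz on $[-1,1]^n$ in the $\ell_\infty$ norm.

Let $d = n + m$, $\epsilon_0 = \epsilon/3$ and $\rho = \epsilon_0/(6m)$. For a
level $\alpha \in [-1,1]$, define
\begin{align*}
K_j &= \{(x, t) \in \R^n \times \R^m : G_j(x) \le 2 + t_j\},\\
P_0 &= \Big\{(x, t) \in [-1,1]^n \times [-4,0]^m :
       \sum\nolimits_j (2 + t_j) \le \alpha\Big\}.
\end{align*}
Each $K_j$ contains the unit ball around the origin. The tangent plane of $G_j$
at $x$ gives a separation oracle for $K_j$ at a cost of at most
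$\lceil r/m \rceil$ first-order calls.

Suppose that $\alpha \ge \OPT + \epsilon_0$. Consider any $(x, t)$ with
$\norm{x - (1-\rho)x^*}_\infty \le \rho$ and
$|2 + t_j - G_j(x^*) - 5\rho| \le \rho$ for all $j$. Then $x \in [-1,1]^n$,
$t \in [-4,0]^m$ and $\norm{x - x^*}_\infty \le 2\rho$. Moreover,
\[ G_j(x) \le G_j(x^*) + 4\rho \le 2 + t_j, \qquad
   \sum\nolimits_j (2 + t_j) \le \OPT + 6m\rho \le \alpha. \]
Thus $P_0 \cap K_1 \cap \dots \cap K_m$ contains a ball of radius $\rho$, and
Theorem~\ref{thm:rcp} applies. It yields a point $\theta(x, t)$ in all of the
sets $K_j$, where $(x, t) \in P_0$ and $1 - \rho \le \theta \le 1$. Then
$\theta x \in [-1,1]^n$ and
\[ \sum\nolimits_j G_j(\theta x) \le \sum\nolimits_j (2 + \theta t_j)
   \le \alpha + 4m\rho \le \alpha + \epsilon_0. \]

We now use binary search, starting from $[\alpha_0, \alpha_1] = [-1, 1]$ and the
point $0$. We run the RCP algorithm at the midpoint $\alpha$, and we abort it if
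$P$ becomes empty or it exceeds the bound of Theorem~\ref{thm:rcp}. If it yields
a point of value at most $\alpha + \epsilon_0$, which we check with $r$ calls, we
keep this point and set $\alpha_1 = \alpha$. Otherwise we set
$\alpha_0 = \alpha$. We divide the failure probability $\delta$ among the
$O(\log(1/\epsilon))$ runs. With probability at least $1 - \delta$, we always
have $\alpha_0 \le \OPT + \epsilon_0$ and a point of value at most
$\alpha_1 + \epsilon_0$. Once $\alpha_1 - \alpha_0 \le \epsilon_0$, this point
has value at most $\OPT + \epsilon$.

Up to logarithmic factors, the number of first-order calls is
$(d + m d^{3/4})\lceil r/m \rceil = O(n + r n^{3/4})$.
\end{proof}

\begin{corollary} \label{cor:eval}
Suppose that the functions $F_i$ take integer values in $[-F_{\max}, F_{\max}]$,
where $F_{\max} \ge 1$. With probability at least $1 - \delta$, one can solve
(DSM) exactly using $(n^2 + r n^{7/4})\log^{O(1)}(nrF_{\max}/\delta)$
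evaluations of individual functions $F_i$.
\end{corollary}
\begin{proof}
The greedy formula shows that $|f_i(x)| \le 3F_{\max}\norm{x}_\infty$. So
Theorem~\ref{thm:sum} applies to
$\phi_i(u) = f_i((\mathbf{1} + u)/2)/(5rF_{\max})$. With
$\epsilon = 1/(10rF_{\max})$, it gives a point $x \in [0,1]^n$ with
$f(x) \le \min F + 1/2$. The best threshold set of $x$ is optimal by
integrality, and it is found with $nr$ evaluations. Each first-order call takes
$n$ evaluations.
\end{proof}

We turn to (Prox-DSM) and projection oracles. The algorithm is given in
Figure~\ref{fig:prox}. Like the accelerated method of \cite{EN15}, it works in
epochs, each of which halves the expected error. An epoch approximates one
long step of the proximal point method \cite{Rockafellar76}.

Let $\Lambda = 4n^2 r$ and $\kappa = 1 + r\Lambda$. Given the current solution
$\bar y \in \sY$, define
\[ \psi_i(x) = \max_{v \in B(F_i)} \Big(\ip{x}{v}
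     - \frac{1}{2\Lambda}\big\|v - \bar y^{(i)}\big\|^2\Big), \qquad
   H(x) = \frac12\norm{x}^2 + \sum_{i=1}^r \psi_i(x). \]
The maximizer $y^{(i)}(x)$ is the projection of $\bar y^{(i)} + \Lambda x$ onto
$B(F_i)$, and it equals $\nabla\psi_i(x)$. So one projection implements a
first-order call to $\psi_i$. Projections are nonexpansive, so $\nabla\psi_i$
is $\Lambda$-Lipschitz. Thus $H$ is $1$-strongly convex, and its gradient
$\nabla H(x) = x + \Sigma y(x)$ is $\kappa$-Lipschitz.

Let $x_0 = -\Sigma\bar y$ and $R = \norm{\nabla H(x_0)}$. If $R > 0$, we define
$r + 1$ convex functions by
\begin{equation} \label{eq:phi}
\begin{split}
\phi_0(u) &= \frac{R\ip{\nabla H(x_0)}{u} + R^2\norm{u}^2/2}{4n\kappa R^2},\\
\phi_i(u) &= \frac{\psi_i(x_0 + Ru) - \psi_i(x_0)
   - R\ip{\nabla\psi_i(x_0)}{u}}{4n\kappa R^2} \qquad (1 \le i \le r).
\end{split}
\end{equation}
Their sum is $(H(x_0 + Ru) - H(x_0))/(4n\kappa R^2)$.

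\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\underline{\bf Proximal RCP Algorithm}\\
Input: any $y_0 \in \sY$\\
For $\ell = 0, 1, 2, \dots$\\
\>Set $\bar y \leftarrow y_\ell$, $x_0 \leftarrow -\Sigma\bar y$ and
  $R \leftarrow \norm{\nabla H(x_0)}$\\
\>If $R = 0$, set $x \leftarrow x_0$\\
\>Else\\
\>\>Apply Theorem~\ref{thm:sum} to the functions (\ref{eq:phi}) with
  $\epsilon = 1/(64n\kappa^4)$ and $\delta = 1/8$\\
\>\>Let $u$ be its output, and set $x \leftarrow x_0 + Ru$\\
\>Let $y_{\ell+1}$ be whichever of $\bar y$ and $y(x)$ has the smaller value
  of $g$
\end{tabbing}
\end{minipage}}
\caption{The algorithm for (Prox-DSM). It accesses the functions $F_i$ only
through Euclidean projections onto their base polytopes.}
\label{fig:prox}
\end{figure}

\begin{theorem}[Main theorem] \label{thm:main}
Each epoch of the algorithm in Figure~\ref{fig:prox} uses
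$O\big((n + r n^{3/4})\log^{O(1)}(2nr)\big)$ projections onto individual base
polytopes. For every $\ell \ge 0$, we have $y_\ell \in \sY$ and
\[ \E[g(y_\ell) - g^*] \le \frac{1}{2^\ell}\big(g(y_0) - g^*\big). \]
\end{theorem}
\begin{proof}
On $[-2,2]^n$ we have $\norm{u}^2 \le 4n$. So the numerator of $\phi_0$ is at
most $4nR^2$ in absolute value, and the numerator of every other $\phi_i$ lies
in $[0, 2n\Lambda R^2]$. Hence $\sum_{i=0}^r |\phi_i| \le 1$ there, and
Theorem~\ref{thm:sum} applies. It gives the bound on the number of
projections, since the rest of an epoch uses only $O(r)$ of them.

Fix an epoch, and let $\Delta = g(\bar y) - g^*$. For $y \in \sY$, let
\[ D(y) = \frac12\, g(y) + \frac{1}{2\Lambda}\norm{y - \bar y}^2. \]
By the definition of $\psi_i$, for all $x \in \R^n$ and $y \in \sY$,
\begin{equation} \label{eq:duality}
  H(x) + D(y) \ge \frac12\norm{x + \Sigma y}^2,
  \qquad \text{with equality if } y = y(x).
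\end{equation}
Let $y^*$ be the optimal solution that Lemma~\ref{lem:error-bound} provides
for $\bar y$. For every $x$,
\begin{align}
g(y(x)) \le 2D(y(x)) &= \norm{\nabla H(x)}^2 - 2H(x) \nonumber\\
  &\le \norm{\nabla H(x)}^2 + 2D(y^*) \nonumber\\
  &\le \norm{\nabla H(x)}^2 + g^* + \frac{\Delta}{4}. \label{eq:recover}
\end{align}
The first line is the equality case of (\ref{eq:duality}). The second is
(\ref{eq:duality}) for $y^*$, and the third uses
Lemma~\ref{lem:error-bound} and $\Lambda = 4n^2 r$.

It remains to bound $\norm{\nabla H(x)}$ at the computed point $x$. It is zero
if $R = 0$, so assume that $R > 0$. Let $\hat x$ be the minimizer of $H$. Since
$\nabla H(\hat x) = 0$, the equality case of (\ref{eq:duality}) gives
$2H(\hat x) = -2D(y(\hat x)) \le -g^*$. Applying (\ref{eq:duality}) to $\hat x$
and $\bar y$, we get
\[ \norm{\hat x - x_0}^2 \le 2H(\hat x) + g(\bar y) \le \Delta. \]
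By strong convexity and smoothness,
$\norm{\hat x - x_0} \le R \le \kappa\norm{\hat x - x_0}$. Therefore
$(\hat x - x_0)/R \in [-1,1]^n$ and $R^2 \le \kappa^2\Delta$. With probability at
least $7/8$, Theorem~\ref{thm:sum} then gives
$H(x) - H(\hat x) \le 4n\kappa R^2\epsilon$, and so
\[ \norm{\nabla H(x)}^2 \le 2\kappa\big(H(x) - H(\hat x)\big)
   \le 8n\kappa^4\epsilon\,\Delta = \frac{\Delta}{8}. \]
In this case (\ref{eq:recover}) shows that $g(y_{\ell+1}) - g^* \le 3\Delta/8$.
In every case $g(y_{\ell+1}) - g^* \le \Delta$. Thus the expected error after
the epoch, conditioned on $\bar y$, is at most $3\Delta/8 + \Delta/8 = \Delta/2$.
The theorem follows by induction on $\ell$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:gauss}}
\label{app:gauss}

The lemma is trivial if $K = \R^d$, so we may assume that $0 < p < 1$
everywhere. Except in part (d), we change coordinates so that $M = I$, and we
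write $p(x)$ for $p(x, I)$.

\medskip
(a) The relative entropy between $\sN(x, I)$ and $\sN(x', I)$ is
$\norm{x - x'}^2/2$. By Pinsker's inequality, their total variation distance is
at most $\norm{x - x'}/2$.

\medskip
(b) If $x \notin K$, then some halfspace with $x$ on its boundary is disjoint
from $K$. Hence $p(x) \ge 1/2$.

\medskip
(c) The function $u(x) = \Phi^{-1}(1 - p(x)) = \Phi^{-1}(\gamma_d(K - x))$ is
smooth. It is concave by Theorem~\ref{thm:classical}(i), applied to translates
of $K$. So the set $\{p \le 1/2\} = \{u \ge 0\}$ is convex. Differentiating
$p = 1 - \Phi(u)$ twice, we get
\begin{equation} \label{eq:hessian}
  \nabla^2 p = \Phi'(u)\big(u\,\nabla u\,\nabla u^T - \nabla^2 u\big) \succeq 0
  \qquad \text{wherever } p \le 1/2.
\end{equation}

\medskip
(d) There is nothing to prove if $p(x, M) \ge 1/2$. Otherwise, let
$\Gamma_t = (1-t)M^{-1} + t(M')^{-1}$ and $p_t = p(\cdot, \Gamma_t^{-1})$ for
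$t \in [0,1]$. Differentiating the Gaussian density with respect to its
covariance gives
\[ \frac{d}{dt}\,p_t(x)
   = -\frac12 \tr\Big(\big(M^{-1} - (M')^{-1}\big)\nabla^2 p_t(x)\Big). \]
We have $M^{-1} - (M')^{-1} \succeq 0$. By (\ref{eq:hessian}), which holds for
every covariance, the derivative is nonpositive whenever $p_t(x) \le 1/2$. Since
$p_0(x) < 1/2$, there is no first time at which $p_t(x)$ reaches $1/2$. Thus
$p_t(x)$ is nonincreasing on $[0,1]$.

\medskip
(e) By Theorem~\ref{thm:classical}(ii), the probability in question is at most
$\Phi(\Phi^{-1}(p(x)) - 1/2)$. The function $\ln\Phi$ is concave, so on
$(-\infty, 0]$ its derivative is at least $\Phi'(0)/\Phi(0) = \sqrt{2/\pi}$.
Since $\Phi^{-1}(p(x)) \le 0$, the probability is at most
$e^{-1/\sqrt{2\pi}}\,p(x) \le \frac34\,p(x)$.

\medskip
(f) Let $\tilde z$ be the point of $K$ nearest to $z$. By convexity, the vector
$X = (1-\theta)(x + \xi) + \theta\tilde z$ lies outside $K$ with probability at
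most $p(x)$. The relative entropy of $X$ with respect to
$\sN((1-\theta)x + \theta z, I)$ is
\[ \frac{\theta^2}{2}\norm{z - \tilde z}^2
   + \frac d2\big((1-\theta)^2 - 1 - 2\ln(1-\theta)\big)
   \le \frac{\theta^2}{2}\big(\norm{z - \tilde z}^2 + 3d\big), \]
because $-\ln(1-\theta) \le \theta + \theta^2$ for $\theta \le 1/2$. By
Pinsker's inequality, the total variation distance between the two
distributions is at most $\frac{\theta}{2}(\norm{z - \tilde z} + 2\sqrt{d})$.
\qed

\section{Sampling Bounds for Section~\ref{sec:rcp}}
\label{app:sampling}

We check that each sampling operation of the stopped run errs with probability
at most $e^{-L^2}$, conditioned on the past.

\medskip
\emph{Centers.} Draw $Q = \lceil d\,(6N\mu L)^2 \rceil$ independent vectors
$\zeta \sim \sN(0, M)$, maximize each $\ip{\zeta}{\cdot}$ over $P$, and let $z$
be the average of the maximizers. Then $z \in P$ and $\E[z] = s(P, M)$. The
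bound $W(P, M) \le 2N\mu$ of Theorem~\ref{thm:steiner} relies only on the
earlier centers. By (\ref{eq:diam}), each coordinate of a maximizer in an
$M$-orthonormal basis ranges over an interval of length at most $6N\mu$. By
Hoeffding's inequality, all coordinates of $z - s(P, M)$ are at most
$1/\sqrt{d}$ in absolute value, except with probability
$2d\,e^{-2L^2} \le e^{-L^2}$. This step makes no oracle calls.

\medskip
\emph{Estimates.} To estimate $p_j(x)$ to within $\omega$, query $K_j$ at
$x + \xi$ for $\lceil L^2/\omega^2 \rceil$ independent samples and return the
fraction that lie outside. By Hoeffding's inequality, this errs with
probability at most $2e^{-2L^2} \le e^{-L^2}$. Taking the minimum with $1/2$
gives an estimate of $q_j(x)$. We use $\omega = 1/16$ and $\omega = 1/\beta$.
Since $\beta$ and $\log k$ are $O(L^2)$, both \textsc{Estimate} and
\textsc{Probe} make $L^{O(1)}$ calls.

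\medskip
\emph{Near cuts.} If one query returns a near cut with probability greater than
$1/200$, then $\lceil 200L^2 \rceil$ independent queries all fail to return one
with probability at most $e^{-L^2}$.

\end{document}
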